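# Near-Optimal Sample Complexity of Model Fusion for Collective Online Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In collective online learning of Gaussian processes (COOL-GP), each of $s$ agents caches its data statistics at $k$ projection matrices drawn from the prior, so that it can change its hyperparameters without revisiting its data. Hoang, Hoang, Low and How showed that $k=O((m^2s^2/\epsilon^2)\log(ms/\delta))$ samples keep the fused model within $\epsilon$ of the exact one with probability $1-\delta$, where $m$ is the number of inducing inputs. This paper gives two estimators that use the same kind of samples, cache and messages but need far fewer samples. For arbitrary inputs in any dimension, $k=\widetilde O(m\sqrt s/\epsilon)$ suffices. For bounded inputs in a fixed dimension $d$, $k=O(\log^d(ms/\epsilon)+\log(1/\delta))$ suffices, simultaneously for all data streams and all hyperparameters in a bounded set. We also prove lower bounds. In $s$ and $\epsilon$, the first rate is optimal in the worst case up to logarithmic factors, and the second is optimal up to a constant factor for every $d$.

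## 1 Introduction

Decentralized Gaussian process (GP) methods compress each agent's data into a summary that can be added to those of other agents. Such a summary is tied to the hyperparameters under which it was computed. One response is to run a finite ensemble of hyperparameter settings [12]. COOL-GP [9] handles a continuum of them: it caches statistics at $k$ sampled projection matrices and reweights them by importance sampling whenever the hyperparameters change. Its main theorem, the sharpest fusion guarantee we know of for this representation, asks for

$$k=O\big((m^2s^2/\epsilon^2)\log(ms/\delta)\big).\tag{1}$$

This guarantee has three limitations: (a) each agent's cache grows quadratically with the size of the network; (b) the error decays only at the Monte Carlo rate; and (c) the proof needs bounded importance weights and hyperparameters that are independent of the samples, although the hyperparameters are learned from the cache.

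General tools remove these limitations only in part. Hilbert space concentration [15] reduces the factor $s^2/\epsilon^2$ to $s/\epsilon^2$ when the agents sample independently. Importance sampling can go no further, because its variance is in general of order $s/k$. Regression-adjusted control variates [2, 14] and randomized kernel quadrature [1] give faster polynomial rates on Sobolev classes, with exponents that deteriorate with the integration dimension, which here is $d^2$. Scaled Gauss–Hermite rules converge exponentially for Gaussian kernels [10], but they use a designed grid in all $d^2$ coordinates that depends on the target distribution.

We use the fact that the cached statistic is a mixture of functions indexed by a single input $x\in\mathbb R^d$. This leads to two agent representations (Section 3), both compatible with the original fusion protocol (Section 4). The first addresses (a) and (b) with no restriction on the inputs. The second addresses all three limitations when the inputs are bounded. Section 5 gives the following bounds on $k$, shown here with the confidence and the scale parameters of Section 2 held fixed.

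| Setting | Bound of [9] | New upper bound | New lower bound |
|---|---|---|---|
| Arbitrary inputs and $d$ | $\widetilde O(m^2s^2/\epsilon^2)$ | $\widetilde O(\min\{m,\sqrt d\}\sqrt s/\epsilon)$ | $\widetilde\Omega(\sqrt s/\epsilon)$, for $d=1$ |
| Bounded inputs, fixed $d$ | $\widetilde O(m^2s^2/\epsilon^2)$ | $O(\log^d(ms/\epsilon))$ | $\Omega(\log^d(s/\epsilon))$ |

## 2 Background and Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, which is the norm used in [9]. The letters $C,c$ denote positive absolute constants that may change from line to line.

Let $z_1,\dots,z_m\in\mathbb R^d$ be distinct inducing inputs. Put $\kappa(u)=(e^{-\|u-z_j\|^2/2})_{j\le m}$ and $K=[\kappa(z_1),\dots,\kappa(z_m)]$. Under the prior $p$, the projection matrix $W\in\mathbb R^{d\times d}$ has independent standard normal entries. Agent $i$ holds data $\mathcal D_i$ and a variational distribution $q_i$ over $W$, which in [9] is a product of Gaussians. With signal scale $\sigma_s$ and noise variance $\sigma^2$, define

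$$F_i(W)=\frac1{\sigma^2}\sum_{(x,y)\in\mathcal D_i}\Big[\sigma_s^2K^{-1}\kappa(Wx)\kappa(Wx)^\top K^{-1};\ \ \sigma_sy\,K^{-1}\kappa(Wx)\Big].$$

The agent's exact representation consists of the natural parameters of its posterior over the inducing outputs:

$$R_i=R_0+\mathbb E_{q_i}F_i(W),\qquad R_0=[K^{-1};0].$$

The agent draws $W_1,\dots,W_k$ i.i.d. from $p$. Its *cache* is $F_i(W_1),\dots,F_i(W_k)$, which is additive over data blocks. The estimator of [9] is $R_0+k^{-1}\sum_t(q_i/p)(W_t)F_i(W_t)$.

The proof of (1) treats the range of one term of this sum as a constant. We keep the scales explicit. Let

$$\beta=\|K^{-1}\|_{\rm op},\qquad\alpha=\sup_u\|K^{-1}\kappa(u)\|.$$

Then $1\le\alpha^2\le\beta$, because $K^{-1}\kappa(z_j)$ is a unit vector and $\kappa^\top K^{-1}\kappa\le1$. Let $\Lambda$ be a known number such that

$$\alpha^2\sigma_s^2|\mathcal D_i|\le\sigma^2\Lambda,\qquad\alpha\sigma_s\sum_{(x,y)\in\mathcal D_i}|y|\le\sigma^2\Lambda\qquad\text{for all }i.\tag{2}$$

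If $q_i\le Bp$, each of the two blocks of an importance sampling term has norm at most $B\Lambda$.

Put $\Phi_2=K^{-1}\kappa/\alpha$ and $\Phi_1=\Phi_2\Phi_2^\top$, so both have norm at most one. Let $\mathcal F$ be the set of functions $[F^{(1)};F^{(2)}]$ in which each block is a finite sum

$$F^{(b)}(W)=\sum_ja_j\Phi_b(Wx_j),\qquad\sum_j|a_j|\le\Lambda.$$

The two blocks may use different points and coefficients. By (2), $F_i\in\mathcal F$.

A *bump* is a function $g(u)=e^{-\nu\|u-z\|^2}$ with $\nu\in\{1/2,1\}$ and $z\in\mathbb R^d$. We have

$$\kappa_j(u)\kappa_l(u)=e^{-\|z_j-z_l\|^2/4}\,e^{-\|u-(z_j+z_l)/2\|^2}.$$

Hence there are $m^2+m$ bumps and a fixed invertible linear map $T$, with $\|T\|_{\rm op}\le\beta^2$, such that every $F\in\mathcal F$ satisfies

$$F=TG,\qquad\text{each coordinate of }G(W)\text{ being }\sum_ja_jg(Wx_j)\text{ with }\sum_j|a_j|\le\Lambda,\tag{3}$$

where $g$ is the bump of that coordinate. We call these coordinates *channels*. Their values at $W_t$ can be read from the cache.

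## 3 Agent Representation

### 3.1 Representation for Arbitrary Inputs

Let $k=2h$. Without looking at its last $h$ samples, the agent picks any $\widetilde F_i\in\mathcal F$ that agrees with its cache at $W_1,\dots,W_h$. One exists, since $F_i$ qualifies. It then sets

$$\widehat R_i=R_0+\mathbb E_{q_i}\widetilde F_i+\frac1h\sum_{t=h+1}^{2h}\frac{q_i(W_t)}{p(W_t)}\big(F_i-\widetilde F_i\big)(W_t).\tag{4}$$

This estimator is unbiased, and for Gaussian $q_i$ the expectation in it has a closed form. Splitting the sample to fit a control variate is a standard device [2, 14]. Our contribution is the bound on its residual in Lemma 1.

**Remark 1.** The cache alone is enough to choose $\widetilde F_i$. It can also be maintained online by Carathéodory reduction, as in [11]. Append each new data point as a term. Whenever a block has more than $hm^2$ nonzero terms, their vectors of values at $W_1,\dots,W_h$ are linearly dependent. Move the coefficients along a dependence, in a direction that does not increase $\sum|a_j|$, until one vanishes. This uses $O(km^2d)$ additional stored numbers.

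### 3.2 Representation for Bounded Inputs

Suppose all inputs satisfy $\|x\|\le r$. Fix a degree $n$ and a radius $\rho$, to be specified in Lemma 2. For a bump $g$, let $g_n$ be its Taylor polynomial of degree $n-1$ at the origin, and put

$$V_g=\operatorname{span}\{W\mapsto g_n(Wx):x\in\mathbb R^d\}.$$

The members of $V_g$ are polynomials in $d^2$ variables. Expanding $g_n(Wx)$ in monomials of $x$ shows that, nevertheless, $\dim V_g\le\binom{n+d}{d}$.

Let $I=\{t:\|W_t\|_{\rm op}\le16\sqrt d\}$. Given its current distribution $q$, the agent takes signed weights $(w_t)_{t\in I}$ of least $\ell_1$ norm subject to

$$\sum_{t\in I}w_tP(W_t)=\int_{\|W\|\le\rho}P\,dq\qquad\text{for all }P\in V_g.\tag{5}$$

This linear program does not involve the data. The agent applies the weights of each bump to the cached values of the corresponding channel, collects the results in a vector $\widehat G_i$, and sets

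$$\widehat R_i=R_0+T\widehat G_i.\tag{6}$$

## 4 Model Fusion

As in [9], the exact and approximate global representations are

$$R_g=\sum_{i=1}^sR_i-(s-1)R_0,\qquad\widehat R_g=\sum_{i=1}^s\widehat R_i-(s-1)R_0.$$

The message passing protocol of [9] computes the second sum on a spanning tree, whatever the summands are. It therefore applies to (4) and (6) with no change in message size or number of rounds.

To ensure a valid Gaussian, an agent may project the matrix block of $\widehat R_g$ onto the closed convex set $\{A:A\succeq K^{-1}\}$. This set contains the exact block, so the projection cannot increase the error.

## 5 Theoretical Analysis

For each representation, we first bound the loss of a single agent and then the loss after fusion. Lower bounds follow.

For arbitrary inputs, put

$$\omega=\min\big\{m\beta^2,\ \sqrt{d\log(2m\beta)}\big\}.$$

**Lemma 1 (Representation Loss).** Let $n\ge2$ and $J\ge1$ be integers, and let $h\ge nJ$. With probability at least $1-2m^22^{-J}$, any $F,\widetilde F\in\mathcal F$ that agree at $W_1,\dots,W_h$ satisfy

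$$\mathbb E_p\|F-\widetilde F\|^2\le C\Lambda^2\omega^2\,\frac{\log^4(2n)}n.$$

**Proof.** See Appendix B.

**Theorem 1 (Fusion Loss).** Let $\epsilon>0$ and $\delta\in(0,1)$. Fix data satisfying (2) and distributions $q_i\le Bp$. Suppose the agents sample independently and use (4). Put $X=2+B\Lambda\omega\sqrt s/\epsilon$. Then $\|R_g-\widehat R_g\|\le\epsilon$ with probability at least $1-\delta$ whenever

$$k\ge C\,X\log^2X\,\log(2ms/\delta).$$

If the agents share one set of samples, the same holds with $s$ in place of $\sqrt s$ in $X$.

**Proof.** See Appendix C.

**Remark 2.** For constant $B,\Lambda,\beta$ and $\epsilon\le1/2$, the requirement is $O\big((m\sqrt s/\epsilon)\log^2(ms/\epsilon)\log(2ms/\delta)\big)$, with no dependence on $d$. This improves (1) in each of $m$, $s$ and $\epsilon$. For fixed $d$, the size $m$ enters only through logarithms.

For bounded inputs, no density ratio is needed. Define

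$$\mathcal Q_v=\{q:\mathbb E_q\exp(\|W\|^2/v^2)\le2\}.$$

Any family of Gaussians with bounded means and variances lies in some $\mathcal Q_v$. This includes point masses, as well as Gaussians whose importance weights have infinite variance. Moreover, $q\le Bp$ gives $\mathbb E_qe^{\|W\|^2/4}\le B2^{d^2/2}$. By Jensen's inequality, such a $q$ lies in $\mathcal Q_v$ for $v^2=2d^2+4+4\log_2B$.

**Lemma 2 (Uniform Representation Loss).** Let $\eta\in(0,1/5]$ and $\delta\in(0,1)$. For a sufficiently large absolute constant $C_0$, set

$$L=\log(1/\eta),\qquad\rho=v\sqrt{2L},\qquad n=\big\lceil C_0\big(1+dr^2(d^2+v^2)\big)L\big\rceil.$$

Fix a bump $g$ and let $k\ge C\big(\binom{n+d}d+\log(1/\delta)\big)$. With probability at least $1-\delta$, the system (5) is solvable for every $q\in\mathcal Q_v$, and the chosen weights satisfy

$$\sup_{\|x\|\le r}\Big|\mathbb E_qg(Wx)-\sum_{t\in I}w_tg(W_tx)\Big|\le3\eta.$$

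**Proof.** See Appendix D.

**Theorem 2 (Uniform Fusion Loss).** Let $\epsilon>0$ and $\delta\in(0,1)$. Suppose the agents use (6), with the parameters of Lemma 2 for $1/\eta=5ms\beta^2(1+\Lambda/\epsilon)$, and

$$k\ge C\Big(\binom{n+d}d+\log(1/\delta)\Big).$$

Their samples may be independent or shared. With probability at least $1-\delta$, the bound $\|R_g-\widehat R_g\|\le\epsilon$ holds simultaneously for all $q_1,\dots,q_s\in\mathcal Q_v$ and all data satisfying (2) and $\|x\|\le r$. In particular, for fixed $d,r,v$ it suffices to take

$$k=O\Big(\log^d\big(ms\beta(2+\Lambda/\epsilon)\big)+\log(1/\delta)\Big).$$

**Proof.** See Appendix E.

**Remark 3.** The event in Theorem 2 depends only on the samples. It therefore covers every step of an online run within the stated bounds, even if the hyperparameters and the data are chosen using earlier fused models. The requirement is also polylogarithmic in the amount of data and in the conditioning of $K$. The price is a constant that grows rapidly with $d$, and weights whose $\ell_1$ norm we bound only by $(32(\rho+d))^n$. That bound shows that storing the channels to $O(n\log(2+\rho+d))$ bits, relative to $\Lambda$, is enough.

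For the lower bounds, take $m=1$, $z_1=0$ and $\Lambda=1$, and allow data sets of any size and any noise variance consistent with (2). Call a scheme *$\epsilon$-accurate* if, on every instance, it estimates $R_g$ within $\epsilon$ with probability at least $1/2$. Its estimate may be any randomized function of all the agents' stored summaries, samples, distributions $q_i$ and inputs. Only the outputs $y$ are hidden from it.

**Theorem 3 (Unavoidable Fusion Loss).** Let $0<\epsilon\le1$ and $k\ge1$.

(a) Let $d=1$ and $q_i=p$, with unrestricted inputs. If each agent stores its cache at $k$ i.i.d. prior samples, every $\epsilon$-accurate scheme has

$$k\ge\frac{c\sqrt s}{\epsilon\log(2s/\epsilon)}.$$

(b) Fix $d\ge1$ and $r>0$. Let the inputs satisfy $\|x\|\le r$, and let the $q_i$ be products of Gaussians with $q_i\le2p$. Suppose each agent stores $k$ linear functionals of its output vector. These may be random and may depend on the inputs, but not on the outputs or the $q_i$. Then every $\epsilon$-accurate scheme has

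$$k\ge c_{d,r}\log^d(s/\epsilon),$$

where $c_{d,r}>0$ depends only on $d$ and $r$.

**Proof.** See Appendix F.

**Remark 4.** Part (b) covers a cache at any $k$ matrices chosen in advance. Thus neither designed nodes nor another linear summary can improve on prior sampling by more than a factor depending on $d$ and $r$.

## 6 Conclusion

The polynomial growth of the COOL-GP cache comes largely from the way importance sampling reads it. An interpolating control variate reduces the requirement to about $\sqrt s/\epsilon$ samples. For bounded inputs in fixed dimension, the optimal requirement is of order $\log^d(s/\epsilon)$, and it remains valid while hyperparameters are learned. These results are theoretical, and we have not tested the estimators numerically. We leave open whether the factor $\omega$ in Theorem 1 is needed, and whether Theorem 3(a) holds for each fixed $d>1$.

## Appendix A: Standard Facts

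**(F1) Bernstein's inequality in Hilbert space** [15]. Let $\xi_j$ be independent centered vectors with $\|\xi_j\|\le M$ and $\sum\mathbb E\|\xi_j\|^2\le V$. Then

$$\Pr\Big(\Big\|\sum\xi_j\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2V+2Mt/3}\Big).$$

**(F2) Sign patterns** [13, Section 6.2]. Any $N$ polynomials of degree at most two on $\mathbb R^d$ realize at most $(CN)^d$ sign vectors in $\{-,0,+\}^N$.

**(F3) Gaussian concentration.** A $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$. It exceeds its mean by more than $\lambda u$ with probability at most $e^{-u^2/2}$. Also, $\mathbb E_p\|W\|_{\rm op}\le2\sqrt d$, and hence $\mathbb E_p\|W\|_{\rm op}^2\le5d$.

**(F4) Nets** [3; 13, Chapter 10]. For a class of VC dimension at most $D$, where $D\ge1$, a sample of $C(D+\log(1/\delta))$ i.i.d. points meets every member of probability at least $1/8$, except with probability $\delta$. If $V$ is a $D$-dimensional space of functions, the sets $\{|P|>\tau\}$ with $P\in V$ and $\tau\ge0$ have VC dimension $O(D)$.

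**(F5) Remez's inequality** [4, Section 5.1]. If $P$ is a univariate polynomial of degree at most $n$ and $E\subseteq[0,1]$ has measure $|E|>0$, then $\sup_{[0,1]}|P|\le(4/|E|)^n\sup_E|P|$.

## Appendix B: Proof of Lemma 1

Put $\ell=\log(2n)$. We first prove a general statement using Maurey's sparsification [16] and a double sample, in the manner of margin bounds [17] and optimistic rates [18]. We then apply it in two ways. The second application removes the factor $d$ that a direct counting argument incurs.

**Lemma 3.** Let $f_x$, for $x\in\mathbb R^d$, map matrices into the unit ball of a Euclidean space $H$, continuously in $(x,W)$. Fix a unit vector $o\in H$ and numbers $\lambda>0$ and $\Gamma\ge1$. Suppose that, with probability at least $9/10$ over $W_1,\dots,W_{2n}$, there is a finite set $\mathcal M\subset H^{2n}$ such that:

- $\max_t\|v_t\|\le\lambda$ for all $v\in\mathcal M$, and $\lambda^2\log(2|\mathcal M|+1)\le\Gamma$;
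- every $x$ admits a decomposition $f_x(W_t)=\theta o+v_t+e_t$ for all $t\le2n$, with $|\theta|\le1$, $v\in\mathcal M$ and $\sum_t\|e_t\|^2\le\Gamma$.

Then, with probability at least $1/2$, every $f$ in the absolute convex hull of $\{f_x\}$ that vanishes at $W_1,\dots,W_n$ satisfies $\mathbb E_p\|f\|^2\le C\Gamma\ell^2/n$.

**Proof.** Fix a sample on which the hypothesis holds. By convexity, every $f$ in the hull has a decomposition of the same form, with $v$ in the absolute convex hull of $\mathcal M$. Let $\tau$ range over $1,1/2,1/4,\dots$, stopping at the first value that is at most $n^{-1/2}$. There are $O(\ell)$ such values.

*Covering.* We approximate $v$ within $\tau/2$ in every coordinate. If $\lambda\le\tau/2$, the zero vector does this. Otherwise, average $N=\lceil40\lambda^2\log(8n)/\tau^2\rceil$ independent draws from a distribution on $\pm\mathcal M\cup\{0\}$ with mean $v$. By (F1), a given coordinate is off by more than $\tau/2$ with probability at most $2e^{-N\tau^2/(40\lambda^2)}\le1/(4n)$. So some such average works in all $2n$ coordinates.

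Round $\theta$ to a multiple of $\tau$. We obtain a set $\mathcal N_\tau\subset H^{2n}$ with $\log|\mathcal N_\tau|\le C\Gamma\ell/\tau^2$ such that every $f$ has an approximant $\pi\in\mathcal N_\tau$ with

$$\|f(W_t)-\pi_t\|\le\tau+\|e_t\|\qquad(t\le2n).\tag{7}$$

*Random splitting.* Form a set $A$ by choosing one index from each pair $\{t,t+n\}$, independently and uniformly. For $\pi\in\mathcal N_\tau$, let $S_\pi=\{t:\|\pi_t\|>2\tau\}$. Hoeffding's inequality gives

$$\Pr\big(|S_\pi\cap A|<|S_\pi|/4\big)\le e^{-|S_\pi|/8}.$$

Take a union bound over all $\tau$ and all $\pi$ with $|S_\pi|>C'\Gamma\ell/\tau^2$, where $C'$ is large. With probability at least $9/10$,

$$|S_\pi|\le\max\{4|S_\pi\cap A|,\ C'\Gamma\ell/\tau^2\}\qquad\text{for all }\tau\text{ and }\pi\in\mathcal N_\tau.$$

Suppose this holds and $f$ vanishes on the samples indexed by $A$. Let $\pi$ be its approximant. By (7), every $t\in S_\pi\cap A$ has $\|e_t\|>\tau$, and at most $\Gamma/\tau^2$ indices have this property. Hence $|S_\pi|\le C\Gamma\ell/\tau^2$.

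Again by (7), $\|f(W_t)\|>4\tau$ implies that $t\in S_\pi$ or $\|e_t\|>\tau$. So at most $C\Gamma\ell/\tau^2$ indices have $\|f(W_t)\|>4\tau$. Each range $4\tau<\|f(W_t)\|\le8\tau$ therefore contributes at most $C\Gamma\ell$ to $\sum_t\|f(W_t)\|^2$. The values below the last range contribute at most $32$. Thus

$$\sum_{t\le2n}\|f(W_t)\|^2\le C_1\Gamma\ell^2.\tag{8}$$

Swapping within pairs preserves the law of the sample. Hence, with probability at least $4/5$, (8) holds for all $f$ in the hull that vanish at $W_1,\dots,W_n$.

*Passing to the expectation.* Suppose $W_1,\dots,W_n$ admit such an $f$ with $\mu:=n\mathbb E_p\|f\|^2>\max\{2C_1\Gamma\ell^2,8\}$, and fix it. The sum $\sum_{t>n}\|f(W_t)\|^2$ has conditional mean $\mu$ and variance at most $\mu$. By Chebyshev's inequality it exceeds $\mu/2$, violating (8), with probability at least $1/2$. So such first halves have probability at most $2/5$. ∎

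**First application: a whole block.** Take $f_x(W)=\Phi_b(Wx)$ and $Q=\lceil nm\beta\rceil$. Classify inputs $x$ by the integers $\lfloor Q\kappa_j(W_tx)\rfloor$ for $j\le m$ and $t\le2n$. These integers are determined by the signs of the $2nmQ$ quadratics

$$x\mapsto\|W_tx-z_j\|^2-2\log(Q/l),\qquad1\le l\le Q.$$

By (F2), the logarithm of the number of classes is at most $Cd\log(2nm\beta)$. Within a class, $\Phi_2(W_tx)$ varies by at most $\beta\sqrt m/Q\le1/n$, and $\Phi_1(W_tx)$ by at most $2/n$.

Let $\mathcal M$ contain the vector of values of one representative of each class. The hypothesis of Lemma 3 holds with $\theta=0$, $\lambda=1$ and

$$\Gamma=Cd\,\ell\log(2m\beta).\tag{9}$$

**Second application: one channel.** Take $f_x(W)=e^{-\nu\|Wx-z\|^2}$ and $o=1$. Put

$$\mu_x^2=d\|x\|^2+\|z\|^2,\qquad\theta_x=e^{-\nu\mu_x^2},\qquad Y_x(W)=\|Wx-z\|/\mu_x,$$

with $Y_x=1$ if $\mu_x=0$. We claim that

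$$|f_x-\theta_x|\le2|Y_x-1|.\tag{10}$$

This is trivial when $|Y_x-1|\ge1/2$. Otherwise it holds because, for every $a\ge0$, the derivative of $y\mapsto e^{-ay^2}$ has absolute value at most $2/(ey)<2$ on $y\ge1/2$.

Write $z=\|z\|\bar z$ with $\bar z$ a unit vector. Each $Y_x$ has the form

$$Y=\|W\xi/\sqrt d-\zeta\bar z\|$$

for a unit vector $(\xi,\zeta)\in\mathbb R^{d+1}$. Such a $Y$ is $d^{-1/2}$-Lipschitz in $W$ and has $\mathbb EY^2=1$. By (F3), $|\mathbb EY-1|\le1/d$. Define

$$\lambda_0=(1+\sqrt{2\ell})/\sqrt d,\qquad Z=(|Y-1|-\lambda_0)_+.$$

By (F3), $\Pr(\sqrt d\,Z>u)\le2e^{-(\sqrt{2\ell}+u)^2/2}\le e^{-u^2/2}/n$. Integrating this tail gives $\mathbb Ee^{dZ^2/4}\le1+1/n$, so

$$\mathbb E\exp\Big(\frac d4\sum_{t\le2n}Z(W_t)^2\Big)\le e^2.$$

Take a $1/n$-net of the unit sphere of $\mathbb R^{d+1}$ with at most $(3n)^{d+1}$ points. By Markov's inequality and a union bound, with probability at least $19/20$ every net point satisfies

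$$\sum_tZ(W_t)^2\le\frac4d\big((d+1)\log(3n)+2+\log20\big)\le C\ell.$$

The dimension cancels in this step. Moving $(\xi,\zeta)$ by at most $1/n$ changes $Z(W_t)$ by at most $(1+\|W_t\|_{\rm op}/\sqrt d)/n$. By (F3) and Markov's inequality, the squares of these bounds sum to at most $C/n$ with probability at least $19/20$. Hence, with probability at least $9/10$, we have $\sum_tZ(W_t)^2\le C\ell$ for every $x$.

Let $\lambda=2\lambda_0$, and let $v_{x,t}$ be $f_x(W_t)-\theta_x$ clipped to $[-\lambda,\lambda]$. By (10), clipping changes the value by at most $2Z(W_t)$.

Classify inputs by $\lfloor n\theta_x\rfloor$ and the integers $\lfloor nf_x(W_t)\rfloor$. These are determined by the signs of $n(2n+1)$ quadratics in $x$, so there are at most $e^{Cd\ell}$ classes. Within a class, $v_{x,t}$ varies by at most $2/n$. Let $\mathcal M$ contain $v_x$ for one representative of each class. Then $\sum_te_t^2\le C\ell$ and

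$$\lambda^2\log(2|\mathcal M|+1)\le C(\ell/d)\,d\ell.$$

The hypothesis of Lemma 3 therefore holds with

$$\Gamma=C\ell^2.\tag{11}$$

**Conclusion.** Split the first $nJ$ samples into $J$ independent groups of size $n$. For a given family $\{f_x\}$, the conclusion of Lemma 3 holds on at least one group, except with probability $2^{-J}$.

Each block and each channel of $(F-\widetilde F)/(2\Lambda)$ lies in the corresponding absolute convex hull and vanishes on every group. Applying (9) to the two blocks gives

$$\mathbb E_p\|F-\widetilde F\|^2\le C\Lambda^2d\log(2m\beta)\,\ell^3/n.$$

Applying (11) to the at most $2m^2$ channels, and using (3), gives

$$\mathbb E_p\|F-\widetilde F\|^2\le C\Lambda^2m^2\beta^4\,\ell^4/n.$$

Use whichever application attains the minimum defining $\omega$. It fails with probability at most $2m^22^{-J}$. ∎

## Appendix C: Proof of Theorem 1

Take $J=\lceil\log_2(4m^2s/\delta)\rceil$ and $n=\lceil C_2X\log^2X\rceil$, where $C_2$ is a large absolute constant. The assumption on $k$ ensures $h\ge nJ$. Lemma 1 holds for all agents, except with probability $\delta/2$. Condition on first halves for which it holds and on the chosen $\widetilde F_i$, and put $\Delta_i=F_i-\widetilde F_i$.

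Writing $W_{it}$ for the samples of agent $i$, we have

$$\widehat R_g-R_g=\sum_{i\le s}\sum_{t>h}\xi_{it},\qquad\xi_{it}=\frac1h\Big(\frac{q_i(W_{it})}{p(W_{it})}\Delta_i(W_{it})-\mathbb E_{q_i}\Delta_i\Big).$$

The $\xi_{it}$ are independent and centered. They satisfy $\|\xi_{it}\|\le M:=6B\Lambda/h$ and

$$\sum_{i,t}\mathbb E\|\xi_{it}\|^2\le V:=\frac{CsB^2\Lambda^2\omega^2\log^4(2n)}{nh}.$$

By (F1), except with probability $2e^{-J}\le\delta/2$,

$$\|\widehat R_g-R_g\|\le2\sqrt{VJ}+2MJ\le CB\Lambda\omega\sqrt s\,\frac{\log^2(2n)}n\le\epsilon.$$

For shared samples, apply (F1) to the $h$ independent vectors $\sum_i\xi_{it}$. This multiplies both $M$ and $V$ by at most $s$, which replaces $\sqrt s$ by $s$ in the last display. ∎

## Appendix D: Proof of Lemma 2

The proof combines a Taylor expansion of the Gaussian, as in the fast Gauss transform [8], with polynomial extrapolation, as in [7]. The link between Remez inequalities and norming sets is classical [5], and superlevel sets are used for random norming sets in [6]. The point here is that $O(\dim V_g)$ samples control the polynomials up to a factor exponential in $n$, and that the Taylor remainder absorbs this factor.

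**Step 1: the samples control $V_g$ on a set of large probability.** Let $E_0=\{W:\|W\|_{\rm op}\le16\sqrt d\}$. By (F3) and Markov's inequality, $p(E_0)\ge7/8$. By (F4), with probability at least $1-\delta$ the sample meets every set $E_0\cap\{|P|>\tau\}$, with $P\in V_g$, that has probability at least $1/8$. We work on this event from now on.

For $P\in V_g$, put $\tau_P=\max_{t\in I}|P(W_t)|$. The set $E_0\cap\{|P|>\tau_P\}$ contains no sample, so

$$p(|P|\le\tau_P)\ge3/4.$$

**Step 2: extension to the ball.** Fix $U$ with $\|U\|\le\rho$, and put $u_0=1/(4(\rho+d))$. For $W\sim p$ and $0\le u\le u_0$, the Kullback–Leibler divergence of the law of $W^u=(1-u)W+uU$ from $p$ is

$$\tfrac12\Big[u^2\|U\|^2+d^2\big((1-u)^2-1-2\log(1-u)\big)\Big]\le\tfrac12u^2(\rho^2+3d^2)\le\tfrac3{32}.$$

By Pinsker's inequality, the total variation distance is less than $1/4$. Hence $\Pr(|P(W^u)|\le\tau_P)\ge1/2$.

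By Fubini's theorem, for some $W$ the set $\{u\in[0,u_0]:|P(W^u)|\le\tau_P\}$ has measure at least $u_0/2$. Apply (F5) to the polynomial $u\mapsto P(W^u)$ and evaluate at $u=1$. This gives

$$\sup_{\|U\|\le\rho}|P(U)|\le A^n\max_{t\in I}|P(W_t)|,\qquad A=32(\rho+d).\tag{12}$$

**Step 3: the weights.** By (12), the map $(P(W_t))_{t\in I}\mapsto\int_{\|W\|\le\rho}P\,dq$ is a well-defined linear functional on a subspace of $\ell_\infty^I$, of norm at most $A^n$. By the Hahn–Banach theorem, (5) has a solution with $\sum_t|w_t|\le A^n$. This holds for every $q$.

**Step 4: the Taylor remainder.** We have $g(u)=\mathbb E\cos\langle\xi,u-z\rangle$ for $\xi\sim N(0,2\nu I_d)$. The $n$th derivative of $t\mapsto g(tu)$ is therefore bounded by

$$\mathbb E|\langle\xi,u\rangle|^n\le(\sqrt2\|u\|)^n\sqrt{(2n-1)!!}\le(2\|u\|)^n\sqrt{n!}.$$

Using $n!\ge(n/e)^n$, we obtain, whatever the center $z$,

$$|g(u)-g_n(u)|\le\big(2\|u\|\sqrt{e/n}\big)^n.\tag{13}$$

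**Step 5: the error.** Let $q\in\mathcal Q_v$ and $\|x\|\le r$. Markov's inequality gives $q(\|W\|>\rho)\le2e^{-2L}\le\eta$. Since (5) is exact for $W\mapsto g_n(Wx)$, (13) yields

$$\Big|\mathbb E_qg(Wx)-\sum_{t\in I}w_tg(W_tx)\Big|\le\eta+\big(2r\rho\sqrt{e/n}\big)^n+\big(32Ar\sqrt{ed/n}\big)^n.$$

We have $(\rho+d)^2\le4(d^2+v^2)L$. For large $C_0$, both bases are thus at most $1/e$, and $n\ge L$. The right side is at most $3\eta$. ∎

## Appendix E: Proof of Theorem 2

Apply Lemma 2 to every agent and channel, with failure probability $\delta/(2m^2s)$. This changes only the constant in the requirement on $k$, because

$$\log(2m^2s)\le2L\le2n\le2\binom{n+d}d.$$

By a union bound, all these events hold together with probability at least $1-\delta$. None of them depends on the data or on the $q_i$.

On their intersection, (3) shows that every channel of every agent has error at most $3\eta\Lambda$. Consequently,

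$$\|R_g-\widehat R_g\|\le s\beta^2\sqrt{m^2+m}\cdot3\eta\Lambda\le5ms\beta^2\Lambda\eta\le\epsilon.\qquad∎$$

## Appendix F: Proof of Theorem 3

**A common reduction.** We use the standard passage from the worst case to a Gaussian average case. Here $\alpha=\beta=1$. Give all agents the same $N$ inputs $x_j$, and set $\sigma_s=1$ and $\sigma^2=N$. Write the outputs of agent $i$ as $Na_{ij}$. Condition (2) becomes $\sum_j|a_{ij}|\le1$, and the second block of $R_g$ equals

$$\sum_i\langle\psi_i,a_i\rangle,\qquad\psi_{ij}=\mathbb E_{q_i}e^{-\|Wx_j\|^2/2}.$$

In both parts, the scheme sees $a_i$ only through $A_ia_i$, where $A_i$ is a matrix of rank at most $k$.

Put $\gamma=1/\big(2+2\sqrt{2\log(10s)}\big)$. Draw the $a_i$ from $N(0,S^2)$, independently of each other and of all the $A_i$ and $q_i$. Here $S$ is a positive diagonal matrix of trace at most $2\gamma$. The norm $\|a_i\|_1$ has mean at most $2\gamma$ and is a $2\gamma$-Lipschitz function of a standard Gaussian vector. By (F3), all agents satisfy (2) with probability at least $9/10$. An $\epsilon$-accurate scheme therefore succeeds with probability at least $9/20$ on the random instance.

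Conditionally on everything the scheme sees, the variables $\langle\psi_i,a_i\rangle$ are independent Gaussians with standard deviations

$$\Delta_i=\sup\{\langle\psi_i,b\rangle:A_ib=0,\ \|S^{-1}b\|\le1\}.\tag{14}$$

Suppose $\Pr(\Delta_i<\Delta)\le1/20$ for every $i$. By Markov's inequality, at least half the agents have $\Delta_i\ge\Delta$, except with probability $1/10$. The conditional variance of the sum is then at least $s\Delta^2/2$. Bounding its Gaussian density gives

$$\frac9{20}\le\frac1{10}+\frac{2\epsilon}{\Delta\sqrt{\pi s}},\qquad\text{so}\qquad\epsilon\ge c\Delta\sqrt s.\tag{15}$$

**Part (a).** Let $u=\lceil C\log(2k)\rceil$ and $M=801uk^2$, with $C$ large enough that $2ke^{-u}\le1/(2M+2)$. Use the inputs $x_j=\sqrt j$ for $0\le j\le M$, so that $\psi_{ij}=(1+j)^{-1/2}$. Set $S_{MM}=\gamma$, and $S_{jj}=\gamma/M$ for $j<M$.

An agent's cache reveals only the values of the polynomial $\sum_ja_{ij}\varrho^j$ at the points $\varrho_t=e^{-W_t^2/2}$. Put $l_t=\lceil2u/W_t^2\rceil$, so that $\varrho_t^{l_t}\le e^{-u}$.

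The variable $W_t^{-2}$ has the Lévy distribution, which is stable with index $1/2$. Hence $\sum_tW_t^{-2}$ has the law of $k^2/W_1^2$, and is at most $400k^2$ with probability at least $19/20$. On this event, $\sum_tl_t\le k+800uk^2\le M$. Define $b$ by

$$\sum_{j=0}^Mb_j\varrho^j=\varrho^{M-\sum_tl_t}\prod_{t=1}^k\big(\varrho^{l_t}-\varrho_t^{l_t}\big).$$

This polynomial vanishes at every $\varrho_t$, so $A_ib=0$. Also $b_M=1$, and

$$\sum_{j<M}|b_j|\le(1+e^{-u})^k-1\le2ke^{-u}\le\frac1{2M+2}.$$

It follows that $\|S^{-1}b\|\le2/\gamma$ and $\langle\psi_i,b\rangle\ge1/(2\sqrt{M+1})$. By (14), we may take $\Delta=\gamma/(4\sqrt{M+1})$. Then (15) gives

$$\epsilon\ge\frac{c\sqrt s}{k\sqrt{\log(2k)\log(2s)}}.$$

If $k\le s/\epsilon$, both logarithms are at most $\log(2s/\epsilon)$, and the claim follows. If $k>s/\epsilon$, the claim is immediate.

**Part (b).** In this part, constants may depend on $d$ and $r$. Choose $\chi>0$ so small that

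$$d\chi\le1/2,\qquad2d\chi\le r^2,\qquad(1-\chi)^{-d^2/2}\le2.$$

Let $n=\lceil(27k)^{1/d}\rceil$, and consider the grid $\mathcal G=\{\chi l/n:0\le l<n\}^d$, which has $N=n^d\ge27k$ points.

For $\zeta\in\mathcal G$, define an input $x_\zeta$ by $(x_\zeta)_j=\big(\zeta_j/(1-\|\zeta\|_1)\big)^{1/2}$. For $\tau\in\mathcal G$, let $q_\tau$ have independent entries $W_{lj}\sim N(0,1-\tau_j)$. The choice of $\chi$ ensures $\|x_\zeta\|\le r$ and $q_\tau\le2p$. A Gaussian integral gives

$$\Psi_{\zeta\tau}:=\mathbb E_{q_\tau}e^{-\|Wx_\zeta\|^2/2}=(1-\|\zeta\|_1)^{d/2}\,(1-\langle\zeta,\tau\rangle)^{-d/2}.$$

We bound the least singular value $\lambda$ of $\Psi$ from below. The first factor scales each row by at least $2^{-d/2}$. The second factor expands over multi-indices $\iota$ as

$$\sum_\iota\frac{(d/2)_{|\iota|}}{\iota!}\,\zeta^\iota\tau^\iota,$$

where $(\cdot)_j$ is the rising factorial. Each coefficient is at least $(1/2)_{|\iota|}/|\iota|!\ge2^{-|\iota|}$, and each term is a positive semidefinite matrix on $\mathcal G\times\mathcal G$. Keeping only the terms with all $\iota_j<n$ shows that the matrix of second factors dominates $2^{-nd}(HH^\top)^{\otimes d}$. Here $H$ is the $n\times n$ Vandermonde matrix of the nodes $\chi l/n$.

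The columns of $H^{-1}$ are the coefficient vectors of the Lagrange polynomials. Column $l$ has $\ell_1$ norm at most

$$\frac{(2n/\chi)^{n-1}}{l!\,(n-1-l)!}\le\frac{(4n/\chi)^{n-1}}{(n-1)!}\le(4e/\chi)^n.$$

Hence $\|H^{-1}\|_{\rm op}\le\sqrt n\,(4e/\chi)^n$, and $\lambda\ge e^{-Cn}$.

Take $S=(\gamma/N)I$, and give agent $i$ the distribution $q_{\tau_i}$, with $\tau_i$ uniform on $\mathcal G$ and independent of $A_i$. Let $\Pi$ be the orthogonal projection onto $\ker A_i$, and let $\Psi_\tau$ denote a column of $\Psi$. By (14),

$$\Delta_i=(\gamma/N)\|\Pi\Psi_{\tau_i}\|.$$

Let $E=\{\tau:\|\Pi\Psi_\tau\|<\lambda/2\}$. The submatrix $\Psi_E$ has $|E|$ singular values, each at least $\lambda$, while $(I-\Pi)\Psi_E$ has rank at most $k$. The Eckart–Young theorem gives

$$(|E|-k)\lambda^2\le\|\Pi\Psi_E\|^2\le|E|\lambda^2/4.$$

Thus $|E|\le4k/3\le N/20$, and (15) applies with $\Delta=\gamma\lambda/(2N)$. Since $n\le Ck^{1/d}$, $\gamma\sqrt s\ge cs^{1/4}$ and $k\ge1$, we obtain

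$$\epsilon\ge s^{1/4}\exp(-Ck^{1/d}).$$

Finally, $\log(s^{1/4}/\epsilon)\ge\frac14\log(s/\epsilon)$ for $\epsilon\le1$, so $k\ge c_{d,r}\log^d(s/\epsilon)$. ∎
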